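# Validated SGD with $b$-Bit, $\xi$-Private Messages: Breakdown Point $(1-2^{-b})(1-e^{-\xi})$ and Near-Optimal Message Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parameter server with trusted validation data can train a model even when most workers are Byzantine. The ZenoPS theorem of Xie, Koyejo and Gupta combines such validation with compression and delays, but it counts only approved updates and does not bound communication. We determine the communication cost for smooth nonconvex objectives when anonymous workers send $b$-bit, $\xi$-locally private messages. Our results are (1) an algorithm that reaches mean squared gradient norm $r^2+\varepsilon^2$ with $\tilde O(dL\Delta/(C\varepsilon^2))$ messages, where $r$ is the validation bias and $C$ is an explicit capacity; (2) a further saving of a factor $H$ from $H$ local steps; and (3) a lower bound that matches both counts up to logarithmic factors in high dimension. The workers help if and only if the Byzantine fraction is below $(1-2^{-b})(1-e^{-\xi})$. With unbiased validation, the number of validation samples needed jumps at this point from $O(\varepsilon^{-2})$ to $\Omega(\varepsilon^{-4})$.

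**Keywords:** SGD; Byzantine tolerance; compression; local privacy; list decoding

## 1. Introduction

Training on edge devices calls for messages that are short, that reveal little about their senders, and that cannot derail the model when forged. These demands interact. A short, randomized message is easy to imitate, so attackers may cancel the honest signal without sending anything that looks unusual.

ZenoPS [1] addresses the three demands in one system, in which a validator screens updates using trusted data. Its main result, Theorem 4 of [1], bounds the mean squared gradient norm after $T$ *approved* updates. It does not say how many messages are sent before that happens, or whether any update is approved at all.

In this paper, the validator receives a short list of candidates decoded from many messages, instead of the messages themselves. Our contributions are the following:

- **A stronger convergence theorem.** We reduce the residual error to $r^2$, remove the bounded-gradient assumption, and count every message (Theorem 2 and Table 1).
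- **A gain from infrequent synchronization.** Taking $H$ local steps divides the message count by $H$ (Theorem 3).
- **A matching lower bound.** It allows arbitrary adaptive encoders and aggregation rules. Up to logarithmic factors, it is tight jointly in the dimension, accuracy, local steps, message length, privacy level and Byzantine fraction (Theorem 4).
- **The exact breakdown point** (Corollary 1). For example, two-bit messages with $\xi=2$ tolerate 64% Byzantine workers, and are useless at 65%.

**Table 1.** Cost of making the vanishing terms at most $\varepsilon^2$, for fixed $L,\Delta,V_3$. In [1], $V_3$ bounds the squared gradients, $\tau$ is the delay and $\delta\le 1/2$ is the compression factor.

| | Theorem 4 of [1] | Theorem 2 |
|---|---|---|
| Residual error | order $r\sqrt{V_3}+r^2$ | $r^2$ |
| Server steps | order $H(\tau+\delta^{-2})^2\varepsilon^{-4}$ | $O(\varepsilon^{-2})$ |
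| Validation batch | $TH$ | $O(\varepsilon^{-2})$ |
| Worker messages | not bounded | $\tilde O(d/(C\varepsilon^2))$ |

The residual in [1] also subtracts a free threshold constant, but raising that constant can block all approvals. To bound the number of messages, we need conditions that [1] does not: honest workers sample from a common distribution, use large batches, and serve a known share of the requests.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives the algorithms, Section 5 states the guarantees, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related Work

Zeno [2] and Bant [3] use trusted data to tolerate a Byzantine majority that sends real vectors. The authors of [4] introduced list-decodable and semi-verified learning in this spirit. The authors of [5] use the trusted gradient only inside a low-dimensional subspace, and we take our projection step from them. A residual $r^2$ is familiar from biased SGD [6]. Recent guarantees that combine robustness with compression [7] or privacy [8] assume an honest majority. TernaryVote [9] combines all three goals by majority voting, and the authors of [10] combine privacy noise with trusted data. The authors of [11,12] showed that privacy and bit limits amplify manipulation in distribution estimation.

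Our encoder uses known tools: local hashing [13], random list-decodable codes [14], recursive merging of lists [15], random rotation [16], and shared random rounding [17]. Without privacy, our constant $C$ is the classical list-decoding capacity [14]. Our attack uses the two-level structure of extremal private mechanisms [18].

Lower bounds for information-constrained gradients are known for convex problems [19,20], and [20] charges an information cost to each hidden direction, as we do. The nonconvex bounds of [21] concern zero-respecting algorithms with worst-case compressors. Our hard function builds on the randomly rotated chains of [22,23]. We add a gate that keeps the next link hidden until the query has *constant* correlation with the current one, so that every link costs $\Omega(d)$ nats. We know of no earlier result that gives the breakdown point or the joint message complexity proved here.

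## 3. Preliminaries

### 3.1. Notations

There are $n\ge1$ honest and $q$ Byzantine workers, with $m=n+q$ and $\beta=n/m$. We write $N$ for the number of worker replies and $V$ for the number of validation samples. Unmarked norms are Euclidean. The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}(\mu\|p)$, and $\mathrm{kl}_+(\mu\|p)=\mathrm{kl}(\max\{\mu,p\}\|p)$. The notation $\tilde O$ hides powers of logarithms of $d$, $m$, $1/C$, $r/\varepsilon$ and $L\Delta/\varepsilon^2$.

### 3.2. Problem Formulation

We seek an approximately stationary point of $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ on $\mathbb R^d$, where $d\ge2$. Honest workers sample from $\mathcal D$. The validator samples from $\mathcal D_r$, whose objective is $F_r$.

### 3.3. Parameter-Server Architecture

Fix an integer $1\le b\le d$ and $\xi\in(0,\infty]$, where $\xi=\infty$ means no privacy.

**Definition 1** (Protocol)**.** The server adaptively issues requests and validation queries.

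- A request is public and may have any length. It specifies a law $\mathcal R(\cdot\mid s)$ on $\{0,1\}^b$ for every private state $s$ of a worker, and an honest worker replies with a draw from this law.
- Every request is $\xi$-locally differentially private ($\xi$-LDP): $\mathcal R(y\mid s)\le e^\xi\mathcal R(y\mid s')$ for all $y,s,s'$.
- A validation query at $x$ returns a fresh $\nabla f(x;z\sim\mathcal D_r)$.

As in [1], only uploads are compressed, and privacy is per message.

### 3.4. Byzantine Failures

**Definition 2** (Threat model)**.** Each request is served by an independent, uniformly random worker, whose identity the server does not see. Byzantine replies are arbitrary. They may depend on $F$, the honest data, all requests and the honest replies of the current round, but not on future random draws. One request is issued per time slot. Replies arrive in any order within $\tau$ slots, and a missing Byzantine reply is replaced by a default string.

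### 3.5. Design Objectives

We want to minimize $N$ while keeping $V$ far below what the validator would need to train alone. The answer is governed by

$$
C=\max_{k\in\{2,\dots,2^b\}}\ \mathrm{kl}_+\!\left(\frac{\beta}{1+(k-1)e^{-\xi}}\ \Big\|\ \frac1k\right). \tag{1}
$$

The $k$th term is positive exactly when $1-\beta<(1-1/k)(1-e^{-\xi})$. Hence

$$
C>0\iff \frac qm<(1-2^{-b})(1-e^{-\xi}). \tag{2}
$$

A worker with unlimited local computation could solve the whole problem before replying. The message count therefore depends on how far a worker may explore.

**Definition 3** ($H$-local protocol)**.** A protocol is $H$-local if each request names a point $x$ and the following holds whenever the workers' gradients are noiseless. Given the past, the law of an honest reply depends only on the request and on the restriction of $F$ to the ball of radius $H\varepsilon/L$ about $x$.

Here $L$ is the smoothness constant and $\varepsilon$ is the target accuracy. The definition covers $H$ local steps of length at most $\varepsilon/L$ from the pulled model.

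## 4. Methodology

Throughout this section, $C>0$.

### 4.1. Communication Reduction

Let $k_0=\lceil4/\beta\rceil$ and $b_*=\min\{b\ln2,\xi\}$. If $b_*\ge\ln k_0$, set $k=k_0$ and $P=\lfloor b_*/\ln k_0\rfloor$. Otherwise, set $P=1$ and let $k$ attain the maximum in (1). Define

$$
a=\frac1{1+(k-1)e^{-\xi/P}},\qquad \mu=\beta a,\qquad C_0=\frac{(\mu-1/k)^2}{\mu},\qquad \ell=\left\lceil\frac{16\ln k}{C_0}\right\rceil .
$$

The list size $\ell$ depends only on $\beta$, $b$ and $\xi$.

A **poll** asks a question with a finite answer set $\mathcal A$, using $M$ requests. Request $j$ carries a fresh uniformly random map $\mathsf h_j:\mathcal A\to[k]$. An honest worker with answer $o$ sends $\mathsf h_j(o)$ with probability $a$, and otherwise sends a uniformly random different symbol. The *count* of an answer $o$ is the number of $j$ whose reply equals $\mathsf h_j(o)$. The server keeps the $\ell$ answers with the largest counts, or all answers if there are fewer.

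Since $k^P\le2^b$, one reply carries independently randomized symbols for $P$ polls of the same round.

### 4.2. Byzantine Tolerance

A poll works when the honest workers agree, but their gradient estimates differ. The first round of Algorithm 1 turns approximate agreement into exact agreement, and the later rounds link the coordinates together.

**Algorithm 1** Decode$(\kappa,\nu)$. Honest worker $i$ holds $w_i\in[-1,1]^d$.

1. Set $\lambda=\kappa/(4\ell\sqrt d)$, $A=\max\{4\ell^2,\,2+1/(2\lambda)\}$ and $M=\lceil16C_0^{-1}\ln(6dA/\nu)\rceil$.
2. Take two partitions of $\mathbb R$ into half-open cells of length $4\lambda$, offset by $2\lambda$. For each coordinate and each partition, poll for the cell that contains the worker's coordinate.
3. For each coordinate, list the connected components of the union of its at most $2\ell$ kept cells.
4. Place these lists at the leaves of a balanced binary tree and process one level per round. At a node, form all products of one box from each child's list. Poll for the product that contains the worker's subvector (with a default answer if none does), and list the kept boxes.
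5. Return the centers of the at most $\ell$ boxes at the root.

### 4.3. Score-Based Validation

The validator's scores are the inner products of its gradient with the candidates. These scores determine the projection in Algorithm 2.

**Algorithm 2** List-validated SGD. Set $G^2=r^2+\varepsilon^2$ and $\kappa^2=\varepsilon^2/(8G^2)$. For $t\in[T]$:

1. The server publishes $x_{t-1}$ and a uniformly random orthogonal matrix $U$.
2. Honest worker $i$ forms a median-of-means estimate $\hat g_i$ of $\nabla F(x_{t-1})$ and sets $w_i=U\hat g_i/\max\{\|\hat g_i\|,G\}$.
3. The server runs Decode$(\kappa,\kappa^2/3)$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $U^\top\tilde w$, for $\tilde w$ in the list.
4. The validator averages $s_r$ fresh gradients at $x_{t-1}$ into $v$. The server sets $x_t=x_{t-1}-\Pi v/L$.

### 4.4. Infrequent Synchronization

With local steps, honest trajectories can diverge. Shared rounding keeps them identical, and the validator checks only the net decrease.

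**Algorithm 3** List-validated local descent. Set $\eta=\varepsilon/(8L)$, $D=2H\eta$, $\Gamma=H\eta\varepsilon/16$ and $T=\lfloor4\Delta/\Gamma\rfloor+1$. Starting from $x=x_0$, repeat at most $T$ times:

1. The server publishes $x$, a threshold $\theta$ uniform on $[\varepsilon/4,\varepsilon/2]$, and $H$ cubic grids of mesh $\eta/(4\sqrt d)$ with independent uniform shifts.
2. Each honest worker starts at $y=x$. For $h\in[H]$, it estimates $\nabla F(y)$ by $\hat g$ and stops if $\|\hat g\|\le\theta$. Otherwise, it replaces $y$ by the point of grid $h$ nearest to $y-\eta\hat g/\|\hat g\|$. At the end, it sets $w_i=(y-x)/D$.
3. The server runs Decode$(1/(16H),1/(20T))$. The candidates are the points $x+D\tilde w$ with $\tilde w$ in the list and $\|\tilde w\|\le1$.
4. The validator scores each candidate $y$ by an estimate of $F(y)-F(x)$. If some score is at most $-\Gamma/2$, the server moves to that candidate. Otherwise, it halts and outputs the candidate with the smallest estimated validation gradient norm.

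If there is no candidate, or the loop ends without halting, the output is $x$.

## 5. Theoretical Analysis

### 5.1. Assumptions

**Assumption 1** (Smoothness and gap)**.** The gradient $\nabla F$ is $L$-Lipschitz, $F(x_0)-\inf F\le\Delta$, and $0<\varepsilon^2\le L\Delta$.

**Assumption 2** (Variance)**.** Worker and validation gradients are unbiased for $\nabla F$ and $\nabla F_r$, respectively, with variance at most $\sigma^2$.

**Assumption 3** (Validation bias)**.** For all $x$, $\|\nabla F_r(x)-\nabla F(x)\|\le r$.

Let $\sigma_j^2\le\sigma^2$ bound the variance of the validation gradient after any orthogonal projection of rank at most $j$. For isotropic noise, $\sigma_j^2\le j\sigma^2/d$. Theorems 1–3 assume $C>0$.

### 5.2. Byzantine Tolerance

**Theorem 1** (List decoding)**.** *Suppose that $\|w_i-w\|_\infty<\lambda$ for some $w$ and all honest $i$. Under any attack, with probability at least $1-\nu$, Algorithm 1 lists a point $\tilde w$ with $\|\tilde w-w\|\le\kappa$. It uses $1+\lceil\log_2d\rceil$ rounds and*
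$$O\!\left(\frac dC\,\ln k_0\,\ln d\,\ln\frac{dA}{\nu}\right)\quad\text{replies.}$$

### 5.3. Convergence

**Theorem 2** (Error bound with compression, privacy and delays)**.** *Under Assumptions 1–3, take $T=\lceil8L\Delta/\varepsilon^2\rceil$ and $s_r=1+\lceil4\sigma_\ell^2/\varepsilon^2\rceil$. With $\tilde O(1+\ell^2\sigma^2/\varepsilon^2)$ samples per worker and server step, Algorithm 2 satisfies, under any attack,*

$$
\frac1T\sum_{t\in[T]}\mathbb E\|\nabla F(x_{t-1})\|^2\le r^2+\varepsilon^2,\qquad N=\tilde O\!\left(\frac{dL\Delta}{C\varepsilon^2}\right),\qquad V=Ts_r .
$$

*It is $1$-local and takes $N+O(\tau T\ln d)$ time slots.*

Delays thus cost only an additive term. Decoding takes time polynomial in $d$, $A$ and $M$. For isotropic noise, the workers reduce the variance that the validator must average out by a factor $d/\ell$. The next theorem saves validation samples for every noise distribution.

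**Theorem 3** (Error bound with local steps)**.** *Under Assumptions 1–3, let $1\le H\le L\Delta/\varepsilon^2$ and $r\le\varepsilon/400$. Algorithm 3 is $H$-local. Under any attack, it outputs $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$ with probability at least $3/4$, using $T=O(L\Delta/(H\varepsilon^2))$ server steps,*

$$
N=\tilde O\!\left(\frac{dL\Delta}{CH\varepsilon^2}\right),\qquad V=O\!\left(\ell\ln(2T\ell)\Big(TH+\frac{T\sigma_1^2+\sigma^2}{\varepsilon^2}\Big)\right).
$$

*Each local step uses $\tilde O(1+d^3L^2\Delta^2\sigma^2/\varepsilon^6)$ worker samples.*

This batch is very large, so Theorem 3 is a statement about communication and validation cost rather than a practical method.

### 5.4. Lower Bounds

**Theorem 4** (Message–validation trade-off)**.** *There is an absolute constant $c$ such that the following holds. Let $H\ge1$, $\sigma>0$ and $K_0=L\Delta/(H\varepsilon^2)\ge c$. Consider an $H$-local protocol with at most $N$ replies and $V$ validation samples, in dimension $d\ge cK_0\ln(K_0(N+V+1))$.*

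*Suppose that $\Pr[\|\nabla F(\hat x)\|<2\varepsilon]\ge3/4$ under every attack, on every instance of Assumption 1 with $r=0$, noiseless workers and validation noise $\mathcal N(0,\sigma^2I/d)$. Then*

$$
\frac{CN}{d}+\frac{\varepsilon^2V}{\sigma^2}\ \ge\ \frac{L\Delta}{cH\varepsilon^2}. \tag{3}
$$

*If $C=0$, the statement holds for every protocol, local or not, with $H$ replaced by $1$ and $N$ by $0$.*

By Markov's inequality, a uniformly random iterate of Algorithm 2 meets the accuracy requirement. On these instances, its second term in (3) is at most half the right side once $\sigma/\varepsilon$ and $d/\ell$ exceed a constant. The same holds for Algorithm 3 once $\sigma^2/(H\varepsilon^2)$, $d$ and $K_0$ exceed a constant times $\ell\ln(2T\ell)$. In these regimes, the optimal message count at the same validation budget is

$$
\tilde\Theta\!\left(\frac{dL\Delta}{CH\varepsilon^2}\right).
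$$

Combining (2), Theorem 3 with $H=\lfloor L\Delta/\varepsilon^2\rfloor$, and the last sentence of Theorem 4 gives the breakdown point.

**Corollary 1** (Breakdown point)**.** *Fix $L,\Delta,\sigma>0$ and $n,q,b,\xi$, and let $r=0$. If $q/m<(1-2^{-b})(1-e^{-\xi})$, then $O(\varepsilon^{-2})$ validation samples suffice to find an $\varepsilon$-stationary point with probability $3/4$. Otherwise, in high dimension, every protocol needs $\Omega(\varepsilon^{-4})$ of them, however many replies it collects.*

A standard two-point argument shows when the residual in Theorem 2 is optimal, including its constant.

**Proposition 1** (Residual error)**.** *If $q/m\ge(1-e^{-\xi})/2$ and $r^2\le2L\Delta$, every protocol has $\mathbb E\|\nabla F(\hat x)\|^2\ge r^2$ for some instance and attack.*

### 5.5. Local Differential Privacy

Each symbol of a poll has probability either $a$ or $ae^{-\xi/P}$. A reply contains at most $P$ independently randomized symbols, so it is $\xi$-LDP.

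The mechanism in Definition 7 of [1] cannot replace this randomizer. It releases its input $v$ unchanged with positive probability and otherwise releases continuous noise. The event $\{v\}$ then has positive probability under input $v$ and probability zero under any other input, so no finite $\xi$ applies.

## 6. Conclusions

In validated nonconvex training, message length, privacy and the Byzantine fraction affect the message count through the single number $C$, up to logarithmic factors. The workers become useless exactly when $C$ vanishes.

The results are theoretical, and we report no experiments. Open problems include heterogeneous honest data, smaller worker batches in Theorem 3, and the cost of the downlink. It is also open whether (3) holds for $C>0$ when workers carry state between server steps, as they do under error reset.

## Appendix A. Proofs

We use the chain rule and the data-processing inequality for KL divergence, together with three standard facts.

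- **(F1) Chernoff bounds.** If each of $M$ indicators has conditional mean at least $\mu\ge\theta$ given the earlier ones, their sum is below $\theta M$ with probability at most $e^{-M(\mu-\theta)^2/(2\mu)}$. If they are independent with mean $p\le\theta$, their sum is at least $\theta M$ with probability at most $e^{-M(\theta-p)^2/(2\theta)}$.
- **(F2) Spherical caps** [24]**.** For $u$ uniform on the unit sphere of $\mathbb R^{d'}$, a unit vector $e$ and $t\ge0$, we have $\Pr[\langle u,e\rangle\ge t]\le e^{-d't^2/2}$.
- **(F3) Median of means** [25]**.** From $O((1+\sigma^2/\delta^2)\ln(2/\nu))$ independent copies of a random vector with variance at most $\sigma^2$, one can estimate its mean within distance $\delta$ with probability at least $1-\nu$.

### A.1. The Capacity

For $p\in(0,1)$, let $\rho(p)=\beta/(p+(1-p)e^{-\xi})$ and $I(p)=\mathrm{kl}_+(p\rho(p)\|p)$. The function $\rho$ is nonincreasing, and $C=\max_{2\le j\le2^b}I(1/j)$.

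**Lemma A1.** *(i) $I(p)\le8C$ for all $p\in[2^{-b},1)$. (ii) If $C>0$, then $\mu>1/k$ and $PC_0\ge C/(128\ln k_0)$.*

**Proof.** Let $\omega(t)=t\ln t-t+1$. Suppose that $p\le1/2$ and $\rho=\rho(p)>1$, and put $t=p(\rho-1)/(1-p)\le1$. Then $I(p)=p\,\omega(\rho)+(1-p)\,\omega(1-t)$. We have $\omega(1-t)\le t^2\le3\omega(1+t)$, and convexity gives $\omega(1+t)\le\frac p{1-p}\omega(\rho)$. Hence

$$
p\,\omega(\rho)\le I(p)\le4p\,\omega(\rho). \tag{A1}
$$

(i) We may assume $\rho(p)>1$. If $p\le1/2$, let $p'=1/\lceil1/p\rceil\in[p/2,p]$, so that $p'\ge2^{-b}$. By (A1), $C\ge I(p')\ge\frac p2\omega(\rho(p))\ge I(p)/8$.

If $p>1/2$, let $s=1-p$ and $\zeta=1-e^{-\xi}$. The ratio

$$\frac{\rho(1-s)-1}{s}=\frac{\zeta-(1-\beta)/s}{1-s\zeta}$$

is nondecreasing in $s$ where it is positive. Thus $\rho(p)-1\le2s(\rho(1/2)-1)$. Bounding KL by $\chi^2$ and then applying Pinsker's inequality gives

$$I(p)\le \frac ps(\rho(p)-1)^2\le(\rho(1/2)-1)^2\le2I(1/2)\le2C.$$

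(ii) Let $p=1/j$ attain the maximum in (1), and put $\rho=\rho(p)$ and $C_1=p(\rho-1)^2/\rho\le\beta$. Note that $1<\rho\le e^{b_*}$. Using $\ln\rho\le\rho-1$ twice,

$$\omega(\rho)\le(\rho-1)\ln\rho\le\frac{(\rho-1)^2}{\rho}(1+\ln\rho).$$

By (A1), $C\le4C_1(1+b_*)$.

If $b_*<\ln k_0$, then $\mu=p\rho>1/k$ and $C_0=C_1\ge C/(8\ln k_0)$.

Otherwise, $a\ge1/2$, so $\mu\ge\beta/2\ge2/k$ and $C_0\ge\mu/4\ge\beta/8$. In this case we also have $P\ge b_*/(2\ln k_0)$ and $C\le8\beta b_*$, and the claim follows. □

### A.2. Proof of Theorem 1

**One poll.** Suppose that all honest workers hold the same answer $o$, and that $|\mathcal A|\le A$. Let $\theta=(\mu+1/k)/2$. Each request is served by an honest worker who sends $\mathsf h_j(o)$ with conditional probability $\mu$. By (F1), the count of $o$ is below $\theta M$ with probability at most $e^{-MC_0/8}$.

Now fix $\ell$ distinct answers and a reply word in $[k]^M$. Their total count is binomial with $\ell M$ trials and success probability $1/k$. By (F1) and $\theta\le\mu$, it reaches $\ell\theta M$ with probability at most $e^{-\ell MC_0/8}$. A union bound over the answers and over *all* reply words gives

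$$
A^\ell k^Me^{-\ell MC_0/8}\le\big(Ae^{-MC_0/16}\big)^\ell\le\frac{\nu}{6d}.
$$

Outside this event, fewer than $\ell$ answers have count at least $\theta M$, whatever the Byzantine workers send. Hence $o$ is kept with probability at least $1-\nu/(3d)$.

There are fewer than $3d$ polls, each with at most $A$ answers. With probability at least $1-\nu$, every poll in which the honest workers agree therefore keeps their answer. Assume this event.

**The leaves.** Together, the two partitions have boundaries spaced $2\lambda$ apart. The open interval of radius $\lambda$ about a coordinate of $w$ contains at most one boundary, so it lies inside a cell of one partition. All honest workers name that cell, and it is kept. One listed component therefore contains that coordinate of $w$ and of every honest $w_i$. The components are disjoint, number at most $2\ell$, and have length at most $8\ell\lambda$.

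**The tree.** Suppose that each child of a node lists disjoint boxes, one of which contains the subvectors of $w$ and of every honest $w_i$. The at most $4\ell^2$ products are disjoint, and all honest workers name the same one. It is kept, so the node has the same property. At the root, the center of this box is within $4\ell\lambda\sqrt d=\kappa$ of $w$.

**The cost.** Packing $P$ polls per reply uses at most $(3d/P+1+\lceil\log_2d\rceil)M$ replies. Since $P\le b\le d$, Lemma A1(ii) gives the stated bound. □

### A.3. Proof of Theorem 2

Condition on the past at step $t$. Put $g=\nabla F(x_{t-1})$, $w=Ug/\max\{\|g\|,G\}$, and

$$\delta=\frac{\varepsilon}{16\ell\sqrt{\ln(6nd/\kappa^2)}}.$$

By (F3), the stated worker batch gives $\|\hat g_i-g\|\le\delta$ except with probability $\kappa^2/(3n)$. The map $g\mapsto g/\max\{\|g\|,G\}$ is $1/G$-Lipschitz, and $U$ is independent of $\hat g_i$. Given such an estimate, (F2) yields

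$$
\Pr[\|w_i-w\|_\infty\ge\lambda]\le2d\,e^{-d\lambda^2G^2/(2\delta^2)}=2d\,e^{-\varepsilon^2/(256\ell^2\delta^2)}=\frac{\kappa^2}{3n}.
$$

By Theorem 1 and a union bound, the list has a point within $\kappa$ of $w$ except with probability $\kappa^2$. In that case, $\|(I-\Pi)g\|\le\kappa\max\{\|g\|,G\}$. In every case, $\|(I-\Pi)g\|\le\|g\|$. Therefore

$$
\mathbb E\|(I-\Pi)g\|^2\le2\kappa^2\|g\|^2+\varepsilon^2/8 .
$$

The validation samples are drawn after $\Pi$ is fixed, so

$$\mathbb E\|\Pi(v-g)\|^2\le r^2+\sigma_\ell^2/s_r\le r^2+\varepsilon^2/4.$$

Smoothness and orthogonality give

$$
2L\big(F(x_t)-F(x_{t-1})\big)\le-\|g\|^2+\|\Pi v-g\|^2=-\|g\|^2+\|\Pi(v-g)\|^2+\|(I-\Pi)g\|^2 .
$$

Taking expectations and summing over $t$,

$$
\frac{1-2\kappa^2}{T}\sum_{t\in[T]}\mathbb E\|\nabla F(x_{t-1})\|^2\le\frac{2L\Delta}T+r^2+\frac{3\varepsilon^2}8\le r^2+\frac{3\varepsilon^2}4=(1-2\kappa^2)G^2 .
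$$

This is the error bound. Theorem 1 bounds $N$, and each round waits at most $\tau$ slots after its last request. With noiseless workers, replies depend on $F$ only through $g$, so the protocol is $1$-local. □

### A.4. Proof of Theorem 3

Put $\delta=\varepsilon/(1440\,THd^{3/2})$. For each server step, we define five events, each failing with conditional probability at most $1/(20T)$. All of them then hold throughout with probability at least $3/4$.

1. *Margins.* Run the local procedure with exact gradients and threshold $\varepsilon/4$. This path does not depend on $\theta$, and its $h$th unrounded point does not depend on the $h$th shift. We require that every tested gradient norm differs from $\theta$ by more than $\delta$. We also require that every coordinate of every unrounded point is more than $8\eta\delta/\varepsilon$ from a rounding boundary. These requirements fail with probability at most $8H\delta/\varepsilon+64Hd^{3/2}\delta/\varepsilon\le1/(20T)$.

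2. *Worker estimates.* Each of the at most $nH$ honest estimates has error at most $\delta$. Since $TH=O(L\Delta/\varepsilon^2)$, (F3) gives this with the stated batch.

3. *Decoding.* The conclusion of Theorem 1 holds whenever its hypothesis does.

4. *Scores.* Every score has error at most $\Gamma/4=\varepsilon D/128$. To obtain this, consider
$$\frac1s\sum_{j\in[s]}\Big\langle\nabla f\Big(x+\tfrac js(y-x);z_j\Big),\,y-x\Big\rangle,\qquad z_j\sim\mathcal D_r .$$
As an estimate of $F(y)-F(x)$, it has bias at most $rD+LD^2/s$ and variance at most $\sigma_1^2D^2/s$. We have $r\le\varepsilon/400$ and $LD=H\varepsilon/4$. By Chebyshev's inequality and (F1), the median of $O(\ln(2T\ell))$ copies with $s=O(H+\sigma_1^2/\varepsilon^2)$ suffices.

5. *Final selection.* If the algorithm halts, it estimates $\nabla F_r$ within $\varepsilon/8$ at every candidate. By (F3), this takes $O(\ell(1+\sigma^2/\varepsilon^2)\ln(2T\ell))$ samples, once.

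Assume these events. When $\|g\|\ge\varepsilon/4$, an error $\delta$ in $g$ changes $\eta g/\|g\|$ by at most $8\eta\delta/\varepsilon$. By events 1 and 2 and induction on $h$, every honest worker follows the exact-gradient path with threshold $\theta$. All of them reach the same endpoint $y$, with $\|y-x\|\le9D/16$. By event 3, some candidate $\tilde y$ is within $D/(16H)=\eta/8$ of $y$.

Suppose that the path takes all $H$ steps, and count $\tilde y-y$ as part of the last step. Every step then has the form $-\eta g/\|g\|+e$, with $\|g\|\ge\varepsilon/4$ and $\|e\|\le\eta/4$. It changes $F$ by at most

$$-\tfrac34\eta\|g\|+\tfrac{25}{32}L\eta^2\le-\eta\varepsilon/16 .$$

Thus $F(\tilde y)\le F(x)-\Gamma$, and some candidate is approved.

Each approval lowers $F$ by at least $\Gamma/4$, so the algorithm halts within $T$ steps. At the halting step, the path must have stopped early, which gives $\|\nabla F(\tilde y)\|\le\varepsilon/2+L\eta/8$. By event 5,

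$$\|\nabla F(\hat x)\|\le\varepsilon/2+\varepsilon/64+2(\varepsilon/8+r)\le\varepsilon .$$

Theorem 1 bounds $N$, and events 4 and 5 give $V$. All local points lie within $9H\eta/8<H\varepsilon/L$ of $x$, so the protocol is $H$-local. □

### A.5. Proof of Theorem 4

We first limit the information in one reply. We then build a function with $\Theta(K_0)$ hidden directions, each of which costs $\Omega(d)$ nats to pass.

**Lemma A2** (Attack)**.** *Each request determines a law $\mathsf Q$ on $\{0,1\}^b$ with the following property. For any honest law $\mathsf P$ that is a mixture of the laws $\mathcal R(\cdot\mid s)$, some Byzantine law $\mathsf B$ satisfies $\mathrm{KL}(\beta\mathsf P+(1-\beta)\mathsf B\,\|\,\mathsf Q)\le8C$.*

**Proof.** Let $\bar R(y)=\sup_s\mathcal R(y\mid s)$, $Z=\sum_y\bar R(y)$ and $\mathsf Q=\bar R/Z$. By privacy,

$$\mathsf P(y)=\bar R(y)\big(e^{-\xi}+(1-e^{-\xi})\pi(y)\big)\quad\text{for some }\pi(y)\in[0,1].$$

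Put $p=\sum_y\mathsf Q(y)\pi(y)$. Summing over $y$ gives $1/Z=p+(1-p)e^{-\xi}$, so $p$ is the same for all $\mathsf P$. Some $y$ has $\mathsf Q(y)\ge2^{-b}$, and suitable states $s$ make $\pi(y)$ arbitrarily close to $1$. Hence $p\ge2^{-b}$.

If $p=1$, then $\mathsf P=\mathsf Q$ and we take $\mathsf B=\mathsf Q$. Otherwise, let $\mathsf Q_1=\mathsf Q\pi/p$ and $\mathsf Q_0=\mathsf Q(1-\pi)/(1-p)$. Then

$$\mathsf Q=p\,\mathsf Q_1+(1-p)\,\mathsf Q_0,\qquad \mathsf P=Zp\,\mathsf Q_1+(1-Zp)\,\mathsf Q_0 .$$

By mixing $\mathsf Q_1$ and $\mathsf Q_0$, the Byzantine workers can give $\mathsf Q_1$ any total weight in $[\beta Zp,\ \beta Zp+1-\beta]$. This interval contains $Zp\ge p$, so it contains $\max\{\beta Zp,p\}$. Choose that weight. Since $\beta Z=\rho(p)$, data processing bounds the divergence by $I(p)$, which is at most $8C$ by Lemma A1(i). □

**The hard function.** Fix two $C^\infty$ functions on $\mathbb R$:

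- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-2]$, is constant on $[4,\infty)$, and has $\Phi'\ge4$ on $[-1,3]$.

Put $\phi=(1-\chi)\Phi$ and $\psi=\chi\Phi$. For orthonormal $u_1,\dots,u_K$, write $z_i=\langle u_i,x\rangle$, and let $\Pi_j$ project onto $\{u_1,\dots,u_j\}^\perp$. With absolute constants $c_1,c_2\ge1$ chosen below, define for $0\le j\le K$

$$
B_j=\sum_{i\le j}\phi(z_i),\qquad J_j=\|x-\nabla B_j\|^2,\qquad E_j=\sum_{i\le j}\psi(z_i)\,\chi\Big(3\sum_{l<i}\chi(z_l-1)\Big),
$$

$$
G_j=B_j+\chi(J_j/c_1)\,E_j,\qquad f_j=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|^2}{c_2K}\Big)G_j .
$$

The term $E_j$ pulls toward the first unfinished direction. The gate $\chi(J_j/c_1)$ removes this pull when $x$ has a large component outside the span of $u_1,\dots,u_j$.

Let $R=\sqrt{2c_2K}+1$. We say that:

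- $x$ *hits* $u_j$ if $\|x\|\le R$, $z_j\ge1$ and $\|\Pi_jx\|\le\sqrt{2c_1}+1$;
- $x$ is *lucky at* $j$ if $\|x\|\le R$ and $z_i\ge1/2$ for some $i>j$.

**Lemma A3.** *For suitable $c_1,c_2$, there is an absolute constant $c_3\ge1$ such that:*

*(a) every $f_j$ has a $c_3$-Lipschitz gradient, and $f_j(0)-\inf f_j\le c_3K$;*

*(b) $\|\nabla f_j-\nabla f_{j-1}\|\le c_3$ everywhere;*

*(c) if $\|\nabla f_K(x)\|<1$, then $\|x\|\le R$ and $z_K\ge3$;*

*(d) if $1\le j<K$, and $x$ neither hits $u_j$ nor is lucky at $j$, then $f_K=f_j$ on the ball of radius $1/2$ about $x$.*

**Proof.** If $S\ge0$ and $\|\nabla^2S\|\le t$ everywhere, then $\|\nabla S\|^2\le2tS$. Since $\chi'$ and $\chi''$ vanish above $2$,

$$
\|\nabla(\chi\circ S)\|=O(\sqrt t),\qquad\|\nabla^2(\chi\circ S)\|=O(t). \tag{A2}
$$

This applies with $t=O(1)$ to $3\sum_{l<i}\chi(z_l-1)$ and to

$$J_j=\|x\|^2+\sum_{i\le j}\big(\phi'(z_i)^2-2z_i\phi'(z_i)\big).$$

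Indeed, their Hessians are diagonal with bounded entries in an orthonormal basis extending the $u_i$.

Near any point, at most one term of $E_j$ is nonzero. To see this, let $i$ be the first index with $z_i\le2$. Earlier terms vanish nearby because $\psi=0$ above $2$. Later terms vanish nearby because the argument of their outer $\chi$ is at least $3$ at the point. If there is no such index, all terms vanish nearby.

By (A2), the function $\chi(J_j/c_1)E_j$ and its first two derivatives are therefore bounded by an absolute constant $c_4$, uniformly in $c_1\ge1$. Set $c_1=(c_4+1)^2$.

The value, gradient and Hessian of $G_j$ are now $O(K)$, $O(\sqrt K)$ and $O(1)$. By (A2), those of the radial cutoff are $O(1)$, $O(K^{-1/2})$ and $O(K^{-1})$, uniformly in $c_2\ge1$. Their product thus has Hessian $O(1)$ and gradient norm at most $c_5\sqrt K$, for an absolute constant $c_5$. Set $c_2=(c_5+1)^2$.

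(a) The Hessian bound was just shown, and $0\le G_j\le O(K)$ bounds the gap.

(b) The difference $G_j-G_{j-1}$ is $\phi(z_j)$ plus a difference of two gated terms. Its value and gradient are $O(1)$, and the radial cutoff preserves this.

(c) If $\|x\|^2\ge c_2K$, then $\|\nabla f_K\|\ge\|x\|-c_5\sqrt K\ge1$. If $\|x\|^2<c_2K$ and $J_K\ge c_1$, then $\|\nabla f_K\|\ge\sqrt{c_1}-c_4=1$.

In the remaining case, $f_K=\frac12\|x\|^2-B_K-E_K$ near $x$. Suppose that $z_i<3$ for some $i$, and take the first such $i$. The $i$th term of $E_K$ has $z_i$-derivative $\psi'(z_i)$. Earlier terms do not depend on $z_i$, and later terms are nondecreasing in $z_i$. Hence

$$\langle u_i,\nabla f_K\rangle\le z_i-\Phi'(z_i)\le-1 .$$

(d) If $\|x\|>R$, the radial cutoff vanishes on the ball. Otherwise, every $y$ in the ball has $z_i(y)<1$ for all $i>j$. At $y$, we then have $B_K=B_j$ and $J_K=J_j$, and the terms $i\ge j+2$ of $E_K$ vanish.

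Only term $j+1$ remains. Since $x$ does not hit $u_j$, there are two cases. If $z_j(x)<1$, then $z_j(y)<2$ and this term vanishes. If $\|\Pi_jx\|>\sqrt{2c_1}+1$, then $J_j(y)\ge\|\Pi_jy\|^2>2c_1$ and the gate vanishes. □

**Proof of Theorem 4.** Put $\Lambda=2c_3H\varepsilon/L$ and $K=\lfloor K_0/(4c_3^2)\rfloor$. For large $c$, we have $2\le K\le d/2$. Draw a uniformly random orthonormal frame $u_1,\dots,u_K$. Let $x_0=0$ and

$$F_j(x)=2\varepsilon\Lambda f_j(x/\Lambda),\qquad F=F_K .$$

By (a), $F$ satisfies Assumption 1. From now on, points are measured in units of $\Lambda$, so the radius in Definition 3 is at most $1/2$. The Byzantine workers use Lemma A2. A *query* is a request or a validation query, and $W=N+V+1$.

*Step 1: an ideal experiment.* Keep a stage counter $j$, initially $1$. When a query is made at $x$, increase $j$ by one if $j<K$ and $x$ hits $u_j$. Then answer as though the objective were $F_j$, for the updated $j$. Call a run *bad* if some query point, or the output, is lucky at the stage in force just before it.

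Suppose that a query is not lucky at stage $j$. If it causes an increase, it is neither lucky at $j+1$ nor a hit of $u_{j+1}$. In every case, either the updated stage is $K$ or (d) applies, so the answer has the same law as in the real experiment. We can therefore couple the two experiments to agree on all runs that are not bad.

At stage $j$, the ideal history depends on the frame only through $u_1,\dots,u_j$. Given these vectors and the history, each later $u_i$ is uniform on a sphere in a subspace of dimension at least $d/2$. By (F2) and $R^2=O(K)$,

$$\Pr[\text{bad}]\le WKe^{-d/(16R^2)}\le1/4 .$$

With probability at least $1/2$, the run is thus not bad and $\|\nabla f_K(\hat x)\|<1$. By (c), such an output would be lucky at any stage below $K$. Hence each stage $j<K$ is completed with probability at least $1/2$.

*Step 2: the cost of one stage.* Fix $j<K$. Let $N_j$ and $V_j$ count the requests and validation queries answered at stage $j$ of the ideal experiment.

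Define a reference experiment that differs only during stage $j$. There, replies are drawn from the law $\mathsf Q$ of Lemma A2, and validation gradients are centered at $\nabla F_{j-1}$. Stop both experiments when stage $j$ is completed or the protocol halts. Let $\mathbb P$ and $\mathbb Q$ be the resulting joint laws of the frame and the transcript.

By (b), the two Gaussian means differ by at most $2c_3\varepsilon$. The chain rule and Lemma A2 give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le8C\,\mathbb EN_j+\frac{2c_3^2d\varepsilon^2}{\sigma^2}\,\mathbb EV_j . \tag{A3}
$$

To bound the completion probability under $\mathbb Q$, continue the reference answers past any hit. Given $u_1,\dots,u_{j-1}$, all query points are then independent of $u_j$. A hit of $u_j$ implies $\Pi_{j-1}x\ne0$ and

$$
\frac{\langle u_j,\Pi_{j-1}x\rangle}{\|\Pi_{j-1}x\|}=\frac{z_j}{\sqrt{z_j^2+\|\Pi_jx\|^2}}\ge c_6:=\big(1+(\sqrt{2c_1}+1)^2\big)^{-1/2}.
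$$

By (F2), stage $j$ is completed under $\mathbb Q$ with probability at most $We^{-c_6^2d/4}\le e^{-c_6^2d/8}$. Under $\mathbb P$, this probability is at least $1/2$. For large $c$, data processing gives

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac{c_6^2d}{16}-\ln2\ge\frac{c_6^2d}{32}. \tag{A4}
$$

*Step 3: summation.* Combine (A3) and (A4), and sum over $j<K$. Since $\sum_jN_j\le N$ and $\sum_jV_j\le V$,

$$8CN+\frac{2c_3^2d\varepsilon^2}{\sigma^2}V\ge\frac{c_6^2d(K-1)}{32},$$

which proves (3).

Finally, suppose that $C=0$. Apply Lemma A2 to the honest law conditional on the entire past, including the workers' states. Every reply then has conditional law exactly $\mathsf Q$, which the server can sample itself. Any protocol is thus simulated by one with $N=0$, and such a protocol is $1$-local. □

### A.6. Proof of Proposition 1

Take $x_0=0$, $F_r=\frac L2\|x\|^2$ and $F^\pm=F_r\pm r\langle e_1,x\rangle$, with no noise. Both instances have gap $r^2/(2L)\le\Delta$.

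Given a transcript and a request, let $\mathsf P^\pm$ be the laws of an honest reply in the two instances. Privacy gives $\min\{\mathsf P^+,\mathsf P^-\}\ge e^{-\xi}\max\{\mathsf P^+,\mathsf P^-\}$ pointwise. Hence

$$\beta\sum_y\max\{\mathsf P^+(y),\mathsf P^-(y)\}\le\frac{2\beta}{1+e^{-\xi}}\le1 .$$

Choose a law $\mathsf Q\ge\beta\max\{\mathsf P^+,\mathsf P^-\}$, and let the Byzantine workers use $(\mathsf Q-\beta\mathsf P^\pm)/(1-\beta)$. The transcript, and hence $\hat x$, has the same law in both instances. The claim follows because $\|\nabla F^+\|^2+\|\nabla F^-\|^2\ge2r^2$ everywhere. □
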